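\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.5cm,nohead]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The interior subgradient method for DC programming:\\
an exponential lower bound for Bregman distances and a counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sousa J\'unior analyzed an interior subgradient method for $DC$ programming under hypotheses that make the objective strongly concave on the feasible set. We study the limits of the method under these hypotheses. For Bregman distances of Legendre type and non-summable steps, all accumulation points are critical, but they can be approached exponentially slowly. If $K=L\Delta/\eps^2\geq4$, there are a polygon and a starting point, with objective $-\frac L2\|x\|^2$ and initial gap at most $\Delta$, on which \emph{every} such distance with \emph{every} constant step needs $e^{K-10}$ iterations to come within $\eps/L$ of an $\eps$-critical point. For smooth concave objectives and bounded kernels, we prove an upper bound with the same exponent. For general proximal distances, the criticality theorem is false: we give a smooth example in $\R^5$ with no critical accumulation point.
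\end{abstract}

\section{Introduction}\label{intro}

Proximal distances keep the iterates of a first-order method inside an open convex set $C$. For convex problems, Auslender and Teboulle \cite{AT} gave one analysis that covers both Bregman distances and second-order homogeneous distances \cite{ATB}. Sousa J\'unior \cite{Sousa} carried this framework over to a difference of convex functions $f=g-h$. Theorem~3.1 of \cite{Sousa} states that the accumulation points of the resulting interior subgradient method are critical. It assumes that the strong convexity modulus of $h$ exceeds the Lipschitz constant of $\partial g$, which forces $f$ to be strongly concave on $C$.

Our purpose is to find out how far that theorem can be taken. The answer depends on the distance. For every Bregman distance with a Legendre kernel, we show that the conclusion is true (Theorem~\ref{th:crit}). However, if $f$ is $\mu$-strongly concave and the step is constant, the iterates obey
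\begin{equation}\label{eq:intro}
\mu\|x^N-x^0\|^2\leq(2+\ln N)\big(f(x^0)-f(x^N)\big),
\end{equation}
whatever the kernel and the step may be. This leads to our main result (Theorem~\ref{th:lower}). Let $L$ be the Lipschitz constant of $\nabla f$, let $\Delta$ bound the initial gap, and let $K=L\Delta/\eps^2\geq4$. There is a quadratic problem on a polygon for which all these distances need $e^{K-10}$ iterations to come within $\eps/L$ of an $\eps$-critical point. For smooth concave objectives and bounded kernels, the exponent $K$ is exact, including its constant (Theorem~\ref{th:upper}). On the same polygon, a distance of logarithmic-quadratic type needs at most $32K+1$ iterations, so the two families unified in \cite{AT} are exponentially far apart here. Finally, although the conclusion of \cite[Theorem~3.1]{Sousa} holds for each of these two kinds of distance, it fails for their direct sum (Theorem~\ref{th:counter}).

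The closest earlier lower bounds that we know are of two kinds. Chen, Li and So \cite{CLS} showed that Bregman methods can stay near a non-critical boundary point for any prescribed finite time, with the starting point or the instance adapted to the method. Exponential lower bounds are known for softmax policy gradient \cite{LWCC} and, in potential games, for fictitious play \cite{PPSC} and for following the regularized leader with permutation-invariant regularizers \cite{APPS}. Like ours, these exploit the inertia of accumulated gradients, but their dimension grows. Our instance is planar, and the kernel and the step may be chosen \emph{after} the instance and the starting point. On the positive side, convergence of Bregman iterates is known for particular classes of kernels under {\L}ojasiewicz-type conditions \cite{CS,CFS}. Theorem~\ref{th:crit} uses concavity in place of such conditions. Its proof starts from the known fact that following the regularized leader has nonnegative regret \cite{GM}. Without concavity, Ding and Toh \cite{DT} obtained entropic iterates that accumulate on a boundary circle containing non-critical points. Our counterexample also winds around a circle, following the classical Mexican hat idea \cite{AMA}, but its objective is strongly concave and no point of the circle is critical.

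Section~\ref{sec:pre} fixes the setting and collects three elementary lemmas. Section~\ref{sec:main} recalls the algorithm and contains the theorems and their proofs. Section~\ref{sec:conc} discusses what remains open.

\section{Preliminary}\label{sec:pre}

Throughout, $C\subset\R^n$ is nonempty, open and convex, $g,h:\R^n\to\R$ are convex, and $f=g-h$. We write $t_+=\max\{t,0\}$, and $\mathbb B$ is the closed unit ball. Our standing assumption is the one made for the subgradient method in \cite[Proposition~3.1 and Theorem~3.1]{Sousa}.
\begin{description}
\item[(A)] $f$ is bounded below, $h$ is strongly convex with modulus $\rho$, and there is $\kappa\in(0,\rho)$ such that $\partial g(x)\subset\partial g(y)+\kappa\|x-y\|\mathbb B$ for all $x,y\in C$. We set $\mu:=\rho-\kappa$.
\end{description}

\begin{definition}
A point $x\in\bar C$ is \emph{critical} if $\langle v-w,y-x\rangle\geq0$ for some $v\in\partial g(x)$, $w\in\partial h(x)$ and all $y\in\bar C$.
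\end{definition}

\begin{lemma}\label{lem:concave}
Under {\rm(A)}, $C$ is bounded and $g$ has a $\kappa$-Lipschitz gradient on $C$. Extend $\nabla g$ continuously to $\bar C$ and put $P(x):=\partial h(x)-\nabla g(x)$. Then $\nabla g(x)\in\partial g(x)$ on $\bar C$, and
\begin{equation}\label{eq:concave}
f(x)-f(y)\geq\langle p,y-x\rangle+\frac\mu2\|y-x\|^2,\qquad x,y\in\bar C,\quad p\in P(x).
\end{equation}
\end{lemma}
\begin{proof}
Fix $x\in C$ and let $y\to x$ through points where $g$ is differentiable. The inclusion in (A) shows that $\partial g(x)$ is a singleton, and then that $\nabla g$ is $\kappa$-Lipschitz on $C$. The extension is a subgradient because $\partial g$ has closed graph. The inequality $g(y)\leq g(x)+\langle\nabla g(x),y-x\rangle+\frac\kappa2\|y-x\|^2$ holds on $C$, hence on $\bar C$. Together with the strong convexity of $h$, it gives \eqref{eq:concave}. Since $f$ is bounded below, \eqref{eq:concave} with $x$ fixed shows that $C$ is bounded.
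\end{proof}

Complexity bounds will be stated in the following smooth setting.

\begin{definition}
The problem is \emph{$L$-smooth} if $g$ and $h$ are differentiable near $\bar C$, and $f$ agrees there with a concave function whose gradient is $L$-Lipschitz on $\R^n$. Its set of \emph{$\eps$-critical} points is
$$
\mathcal S_\eps:=\{z\in\bar C:\langle\nabla f(z),y-z\rangle\geq-\eps\|y-z\|\ \text{ for all }y\in\bar C\}.
$$
\end{definition}

For an $L$-smooth problem, \cite[Theorem~2.1.5]{Nesterov} gives
\begin{equation}\label{eq:coco}
f(x)-f(y)\geq\langle-\nabla f(x),y-x\rangle+\frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2,\qquad x,y\in\bar C.
\end{equation}

\begin{lemma}\label{lem:normal}
Let the problem be $L$-smooth. Suppose that $x\in\bar C$, $q\in\R^n$ and $\eta\geq0$ satisfy $\langle q,y-x\rangle\leq\eta$ for all $y\in\bar C$. If $\|\nabla f(x)+q\|+2\sqrt{L\eta}\leq\eps$, then $\dist(x,\mathcal S_\eps)\leq\eps/L$.
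\end{lemma}
\begin{proof}
Let $z$ be the projection of $x+q/L$ onto $\bar C$. The vector $\nu=q-L(z-x)$ satisfies $\langle\nu,y-z\rangle\leq0$ for all $y\in\bar C$. Taking $y=x$ gives $L\|z-x\|^2\leq\langle q,z-x\rangle\leq\eta$. Hence $\|z-x\|\leq\eps/L$ and
$\|\nabla f(z)+\nu\|\leq\|\nabla f(x)+q\|+2L\|z-x\|\leq\eps$, so $z\in\mathcal S_\eps$.
\end{proof}

We now recall the distances of \cite{AT,Sousa}.

\begin{definition}
A \emph{proximal distance} on $C$ is a function $d$ with values in $[0,+\infty]$ such that, for each $x\in C$, the function $d(\cdot,x)$ is convex, lower semicontinuous, level bounded and $C^1$ on $C$, vanishes at $x$, has its domain in $\bar C$, and is subdifferentiable exactly on $C$. We write $(d,H)\in\Phi_+(\bar C)$ if, in addition, $H:\bar C\times C\to[0,+\infty)$ vanishes on the diagonal, is level bounded in its second variable, satisfies
\begin{equation}\label{eq:H2}
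\langle z-y,\nabla_1d(y,x)\rangle\leq H(z,x)-H(z,y),\qquad x,y\in C,\quad z\in\bar C,
\end{equation}
and has the property that a bounded sequence $\{y^k\}\subset C$ converges to $z\in\bar C$ if and only if $H(z,y^k)\to0$.
\end{definition}

A \emph{Legendre kernel} on $C$ is a lower semicontinuous convex function $\psi$ whose domain has interior $C$, which is strictly convex and differentiable on $C$, and for which $\|\nabla\psi\|\to\infty$ at the boundary of $C$. Its \emph{Bregman distance} is
$$
D_\psi(y,x)=\psi(y)-\psi(x)-\langle\nabla\psi(x),y-x\rangle.
$$
All Bregman distances below are of this kind. If $\bar C$ is a polytope and $\psi$ is finite, continuous and strictly convex on $\bar C$, then $(D_\psi,D_\psi)\in\Phi_+(\bar C)$. This follows from the three-point identity and \cite[Theorem~1]{Pauwels}.

We say that $d$ is of \emph{Euclidean type} if $(d,H)\in\Phi_+(\bar C)$ with $H(z,x)=\frac12\|z-x\|^2$. The next lemma gives a variant of the logarithmic-quadratic distance of \cite{ATB} with this property.

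\begin{lemma}\label{lem:dC}
Let $C=\{x:c_j(x)<0,\ j=1,\dots,m\}$, where either all $c_j$ are affine with unit gradients, or $m=1$ and $c_1(x)=\|x\|-1$. For $x,y\in C$, define
$$
d_C(y,x):=\frac12\|y-x\|^2+\frac1{2m}\sum_{j=1}^m\int_{-\infty}^{c_j(y)}\frac{(r-c_j(x))_+^2}{|r|}\,dr,
$$
and let $d_C=+\infty$ elsewhere. Then $d_C$ is a proximal distance of Euclidean type.
\end{lemma}
\begin{proof}
Each integral is a nondecreasing convex $C^1$ function of $c_j(y)<0$. It vanishes when $c_j(y)\leq c_j(x)$ and tends to $+\infty$ as $c_j(y)\to0$. Moreover,
\begin{equation}\label{eq:graddC}
\nabla_1d_C(y,x)=y-x+\sum_{j=1}^m\frac{(c_j(y)-c_j(x))_+^2}{2m|c_j(y)|}\nabla c_j(y),
\end{equation}
where, for the ball, the last term extends continuously by zero at $y=0$. Thus $d_C$ is a proximal distance. For $z\in\bar C$, convexity gives $\langle z-y,\nabla c_j(y)\rangle\leq c_j(z)-c_j(y)\leq|c_j(y)|$. As each $c_j$ is $1$-Lipschitz,
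$$
\langle z-y,\nabla_1d_C(y,x)\rangle\leq\langle z-y,y-x\rangle+\tfrac12\|y-x\|^2=\tfrac12\|z-x\|^2-\tfrac12\|z-y\|^2 .
$$
The other conditions on $H$ are clear.
\end{proof}

\section{On the algorithm and the limits of its convergence}\label{sec:main}

Assume (A), and let $d$ be a proximal distance on $C$. The interior subgradient method of \cite{Sousa} is the following.

\medskip
\noindent\textbf{Algorithm 1:}\\
Given $x^0\in C$ and steps $\lambda_k>0$, choose $p^k\in P(x^k)$ and
$$
x^{k+1}\in\operatorname{argmin}\{-\lambda_k\langle p^k,z\rangle+d(z,x^k)\mid z\in C\}.
$$

\begin{remark}\label{rem:basic}
Since $C$ is bounded and $d(\cdot,x^k)$ is subdifferentiable only on $C$, the minimizer exists. It is characterized by
\begin{equation}\label{eq:opt}
\nabla_1d(x^{k+1},x^k)=\lambda_kp^k.
\end{equation}
Comparison with $z=x^k$ gives $\langle p^k,x^{k+1}-x^k\rangle\geq0$. By \eqref{eq:concave}, $f(x^k)$ decreases to a finite limit and $\|x^{k+1}-x^k\|\to0$.
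\end{remark}

\begin{remark}\label{rem:g}
In all our examples, $h$ is strongly convex with quadratic growth, and $g(x)=(\|x\|-R)_+^3$ with $R>\max_{\bar C}\|\cdot\|$. Then $f$ is coercive, {\rm(A)} holds for every $\kappa\in(0,\rho)$, and $f=-h$ near $\bar C$. In particular, \eqref{eq:concave} holds with $\mu=\rho$. Algorithm~1 then coincides with the proximal linearized method (Algorithm~2 of \cite{Sousa}), so the examples apply to both methods.
\end{remark}

Put $\sigma_k:=\sum_{i<k}\lambda_i$ and $f^k:=f(x^k)$. For $k\geq1$ and any sequence $\{a^i\}$ of numbers or vectors, we write
$$
\bar a^k:=\frac1{\sigma_k}\sum_{i<k}\lambda_ia^i,\qquad
\alpha_k:=\frac{\lambda_k}{\sigma_{k+1}},\qquad
\tau_k:=\ln\frac{\sigma_{k+1}}{\sigma_k}.
$$
Thus $\bar a^1=a^0$, $\bar a^{k+1}=\bar a^k+\alpha_k(a^k-\bar a^k)$ and $1-\alpha_k=e^{-\tau_k}$.

The next proposition says that a Bregman iterate stays close, on average, to all of its predecessors. Applied to the points, it gives the lower bound. Applied to the gradients, it gives the upper bound.

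\begin{proposition}\label{prop:key}
Let $d=D_\psi$ for a Legendre kernel $\psi$, and let $\{\xi^k\}\subset\R^n$ satisfy
\begin{equation}\label{eq:xi}
f^i-f^k\geq\langle p^i,x^k-x^i\rangle+\tfrac12\|\xi^k-\xi^i\|^2,\qquad i<k.
\end{equation}
Then, for all $k,N\geq1$:
\begin{description}
\item[\rm(i)] $\langle\bar p^k,z-x^k\rangle\leq D_\psi(z,x^0)/\sigma_k$ for every $z\in C$;
\item[\rm(ii)] $\displaystyle\frac1{\sigma_k}\sum_{i<k}\lambda_i\|\xi^k-\xi^i\|^2\leq2(\bar f^k-f^k)$;
\item[\rm(iii)] $\displaystyle\|\xi^N-\bar\xi^N\|^2+\sum_{k=1}^{N-1}\alpha_k(2-\alpha_k)\|\xi^k-\bar\xi^k\|^2\leq2(f^0-f^N)$.
\end{description}
\end{proposition}
\begin{proof}
Let $y^k=\sum_{i<k}\lambda_ip^i$. By \eqref{eq:opt}, $\nabla\psi(x^k)-\nabla\psi(x^0)=y^k$. Hence $x^k$ maximizes the concave function $\langle y^k,\cdot\rangle-D_\psi(\cdot,x^0)$. Since $D_\psi\geq0$, this proves (i).

Let $m_k$ be the maximal value. Then $m_0=0$, and testing the problem of index $i+1$ at $x^i$ gives $m_{i+1}\geq m_i+\lambda_i\langle p^i,x^i\rangle$. Therefore $\sum_{i<k}\lambda_i\langle p^i,x^i\rangle\leq m_k\leq\langle y^k,x^k\rangle$, that is,
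\begin{equation}\label{eq:regret}
\sum_{i<k}\lambda_i\langle p^i,x^k-x^i\rangle\geq0.
\end{equation}
This is the nonnegativity of regret mentioned in the introduction. Averaging \eqref{eq:xi} over $i<k$ with weights $\lambda_i/\sigma_k$ and using \eqref{eq:regret} proves (ii).

For (iii), set
$$
r_k=\|\xi^k-\bar\xi^k\|,\qquad V_k=\frac1{\sigma_k}\sum_{i<k}\lambda_i\|\xi^i-\bar\xi^k\|^2,\qquad W_k=2\bar f^k-V_k.
$$
The left side of (ii) equals $r_k^2+V_k$, so (ii) reads
\begin{equation}\label{eq:W}
2f^k+r_k^2\leq W_k.
\end{equation}
The variance satisfies $V_{k+1}=(1-\alpha_k)V_k+\alpha_k(1-\alpha_k)r_k^2$. Combining this with \eqref{eq:W},
$$
W_{k+1}=(1-\alpha_k)W_k+2\alpha_kf^k-\alpha_k(1-\alpha_k)r_k^2\leq W_k-\alpha_k(2-\alpha_k)r_k^2.
$$
Sum over $1\leq k<N$, and use $W_1=2f^0$ and \eqref{eq:W} for $k=N$.
\end{proof}

We first confirm the conclusion of \cite[Theorem~3.1]{Sousa} for Bregman distances. The kernel need not be finite on the boundary, and the steps need not be bounded above or away from zero.

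\begin{theorem}\label{th:crit}
Assume {\rm(A)}, let $d=D_\psi$ for a Legendre kernel $\psi$ on $C$, and let $\sum_k\lambda_k=\infty$. Then every accumulation point of Algorithm~1 is critical. If $\bar C$ is a polytope, the whole sequence converges.
\end{theorem}
\begin{proof}
By \eqref{eq:concave}, Proposition~\ref{prop:key} applies with $\xi^k=\sqrt\mu\,x^k$. Since $f^k$ converges and $\sigma_k\to\infty$, we have $\bar f^k-f^k\to0$. Let $x^{k_j}\to x^*$. From (ii) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:conc}
\frac1{\sigma_{k_j}}\sum_{i<k_j}\lambda_i\|x^i-x^*\|\to0.
\end{equation}
Write $p^i=w^i-\nabla g(x^i)$ with $w^i\in\partial h(x^i)$. The $w^i$ are bounded, so we may assume that $\bar w^{k_j}\to w$. For $y\in\R^n$, average the inequalities $h(y)\geq h(x^i)+\langle w^i,y-x^i\rangle$ over $i<k_j$. As $h$ is Lipschitz on $\bar C$, \eqref{eq:conc} yields $h(y)\geq h(x^*)+\langle w,y-x^*\rangle$, so $w\in\partial h(x^*)$. As $\nabla g$ is Lipschitz, \eqref{eq:conc} also gives $\bar p^{k_j}\to p^*:=w-\nabla g(x^*)\in P(x^*)$. By (i), $\langle p^*,z-x^*\rangle\leq0$ for all $z\in C$, hence for all $z\in\bar C$. Thus $x^*$ is critical.

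If $x^*$ lies in the relative interior of a face $F$, then $\langle p^*,y-x^*\rangle=0$ for $y\in F$. By \eqref{eq:concave}, $x^*$ is the unique maximizer of $f$ on $F$. On a polytope there are therefore finitely many accumulation points. Since the sequence is bounded and $\|x^{k+1}-x^k\|\to0$, there is only one.
\end{proof}

Next we bound the distance that the iterates can cover. For constant steps, the bound is \eqref{eq:intro}.

\begin{lemma}\label{lem:speed}
Assume {\rm(A)} and let $d=D_\psi$ for a Legendre kernel $\psi$. For arbitrary positive steps and every $N\geq1$,
$$
\mu\|x^N-x^0\|^2\leq\Big(2+\ln\frac{\sigma_N}{\lambda_0}\Big)\big(f(x^0)-f(x^N)\big).
$$
\end{lemma}
\begin{proof}
We have $x^N-x^0=(x^N-\bar x^N)+\sum_{k=1}^{N-1}\alpha_k(x^k-\bar x^k)$. The Cauchy--Schwarz inequality and Proposition~\ref{prop:key}(iii), with $\xi^k=\sqrt\mu\,x^k$, give
$$
\mu\|x^N-x^0\|^2\leq2\Big(1+\sum_{k=1}^{N-1}\frac{\alpha_k}{2-\alpha_k}\Big)(f^0-f^N).
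$$
Finally, $\alpha_k/(2-\alpha_k)=\tanh(\tau_k/2)\leq\tau_k/2$ and $\sum_{k=1}^{N-1}\tau_k=\ln(\sigma_N/\lambda_0)$.
\end{proof}

\begin{remark}\label{rem:disc}
The effect is already visible on the unit disc. Take $h(x)=\frac12\|x\|^2+ax_1$ with $0<a\leq1/4$, and $x^0=(0,1-a)$. All critical points lie on the first axis, and $f(x^0)-\min_{\bar C}f\leq2a$. Coming within $1/4$ of a critical point requires $\|x^N-x^0\|\geq1/2$. With any Legendre kernel and any constant step, this takes $N\geq e^{1/(8a)-2}$ iterations.
\end{remark}

For the sharp bounds, fix $L,\Delta,\eps>0$ with
$$
K:=L\Delta/\eps^2\geq4.
$$
The iterates are interior, while $\mathcal S_\eps$ may lie in the boundary. We therefore measure the running time on an $L$-smooth problem by
$$
T:=\inf\{k\geq0:\dist(x^k,\mathcal S_\eps)\leq\eps/L\}.
$$

\begin{theorem}\label{th:lower}
There are an open convex polygon $C\subset\R^2$ with at most $K^2$ vertices, a point $x^0\in C$, and an $L$-smooth problem satisfying {\rm(A)}, with
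$$
f(x)=-\tfrac L2\|x\|^2\ \text{ on }\bar C,\qquad f(x^0)-\min_{\bar C}f\leq\Delta,
$$
that have the following property. The problem has a single critical point, and for every Legendre kernel $\psi$ on $C$ and all positive steps, Algorithm~1 with $d=D_\psi$ satisfies
$$
\dist(x^N,\mathcal S_\eps)\leq\eps/L\quad\Longrightarrow\quad\sigma_N\geq\lambda_0\,e^{K-10}.
$$
In particular, if $0<\lambda_-\leq\lambda_k\leq\lambda^+$, then $T\geq(\lambda_-/\lambda^+)\,e^{K-10}$.
\end{theorem}
\begin{proof}
Measuring lengths in units of $\eps/L$ and values in units of $\eps^2/L$, we may assume that $L=\eps=1$ and $\Delta=K$. Let $M=\lfloor K-9/8\rfloor\geq2$ and
$$
h(x)=\tfrac12\|x\|^2+(1+1/M)x_1+M^2x_2.
$$
Up to a translation and an additive constant, this is $\frac12\|x\|^2$. Take $g$ as in Remark~\ref{rem:g}, and let $C$ be the interior of the convex hull of the points
$$
A_j=\Big(t_j,-\frac{t_j^2}{2M^2}\Big),\qquad t_j=\frac jM,\qquad j=0,\dots,M^2.
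$$
The last one is $A^*=(M,-1/2)$. The polygon is bounded above by the broken line $A_0A_1\cdots A^*$ and below by the chord $A_0A^*$.

We claim that $\mathcal S_1=\{A^*\}$. Let $z\in\bar C\setminus\{A^*\}$, so that $-1/2\leq z_2\leq0$. If $z$ is not on the broken line, then $(0,1)$ is a feasible direction at $z$, and $\partial_2h(z)=z_2+M^2>1$. Otherwise, $z\in[A_j,A_{j+1})$ for some $j$. With $s=t_j+1/(2M)\in(0,M)$, the edge direction $b=(1,-s/M^2)$ is feasible at $z$, and
$$
\langle\nabla h(z),b\rangle=z_1+1+\frac1M-s-\frac{sz_2}{M^2}\geq1+\frac1{2M}>\sqrt{1+\frac1{M^2}}\geq\|b\|.
$$
In both cases $z\notin\mathcal S_1$. Minimizers of $f$ on $\bar C$ exist and are critical, and critical points belong to $\mathcal S_1$. This proves the claim, and shows that $A^*$ is the only minimizer and the only critical point.

Let $x^0=\big(1/M,-5/(6M^4)\big)$ be the centroid of $A_0,A_1,A_2$. Then $x^0\in C$ and $h(x^0)\geq1/M-5/(6M^2)>0$, whereas $h(A^*)=M+9/8\leq K$. Hence $f(x^0)-\min_{\bar C}f\leq K$.

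If $\|x^N-A^*\|\leq1$, then $\|x^N-x^0\|\geq M-1/M-1>K-4\geq0$. So $N\geq1$, and Lemma~\ref{lem:speed} with $\mu=1$ gives
$$
2+\ln\frac{\sigma_N}{\lambda_0}\geq\frac{(K-4)^2}K\geq K-8.
$$
The last assertion follows from $\sigma_N\leq N\lambda^+$ and $\lambda_0\geq\lambda_-$.
\end{proof}

The next theorem shows that the exponent cannot be increased.

\begin{theorem}\label{th:upper}
Assume {\rm(A)}, let the problem be $L$-smooth, and let $f(x^0)-\min_{\bar C}f\leq\Delta$. Let $d=D_\psi$ for a Legendre kernel with $\Omega:=\sup_{z\in C}D_\psi(z,x^0)<\infty$, and put $\Lambda:=4K^3\Omega/\Delta$.
\begin{description}
\item[\rm(i)] If $\lambda_k\leq\lambda^+$ and $\sum_k\lambda_k=\infty$, then $T<\infty$ and $\sigma_T\leq(\Lambda+2\lambda^+)\,e^{K+5}$.
\item[\rm(ii)] If $\lambda_k=2^k\lambda_0$, then $T\leq\lceil\log_2(1+\Lambda/\lambda_0)\rceil+\frac83(K+4)$.
\end{description}
\end{theorem}
\begin{proof}
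Let $k_0\geq1$ satisfy $\sigma_{k_0}\geq\Lambda$, and let $N$ be an integer with $k_0\leq N\leq T$. For $k_0\leq k<N$, we have $2\sqrt{L\Omega/\sigma_k}\leq\eps/K$. By Proposition~\ref{prop:key}(i), we can use Lemma~\ref{lem:normal} at $x^k$ with $q=\bar p^k$ and $\eta=\Omega/\sigma_k$. Since $k<T$ and $p^k=-\nabla f(x^k)$, it follows that $\|p^k-\bar p^k\|>\eps(1-1/K)$. By \eqref{eq:coco}, Proposition~\ref{prop:key}(iii) applies with $\xi^k=p^k/\sqrt L$, and therefore
\begin{equation}\label{eq:sum}
\sum_{k=k_0}^{N-1}\frac{\alpha_k(2-\alpha_k)}2\leq\frac K{(1-1/K)^2}\leq K+4.
\end{equation}

For (i), let $k_0$ be the first index with $\sigma_{k_0}\geq\Lambda+\lambda^+$. Then $\sigma_{k_0}\leq\Lambda+2\lambda^+$, so we may assume that $T\geq k_0$. We have
$$
\frac{\alpha_k(2-\alpha_k)}2=\frac{1-e^{-2\tau_k}}2\geq\tau_k-\tau_k^2,\qquad
\tau_k^2\leq4\sinh^2\frac{\tau_k}2=\frac{\lambda_k^2}{\sigma_k\sigma_{k+1}}\leq\frac{\lambda^+}{\sigma_k}-\frac{\lambda^+}{\sigma_{k+1}}.
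$$
Thus $\sum_{k\geq k_0}\tau_k^2\leq1$, and \eqref{eq:sum} gives $\ln(\sigma_N/\sigma_{k_0})\leq K+5$. As $\sigma_N\to\infty$, $T$ is finite, and we can take $N=T$.

For (ii), let $k_0=\lceil\log_2(1+\Lambda/\lambda_0)\rceil$. Since $\alpha_k\geq1/2$, each term in \eqref{eq:sum} is at least $3/8$.
\end{proof}

\begin{remark}
Fix a constant step $\lambda$, and consider all problems and kernels of Theorem~\ref{th:upper} with $\Omega\leq\lambda\Delta$, in all dimensions. Their worst-case running time satisfies
$$
e^{K-10}\leq\sup T\leq(4K^3+2)\,e^{K+5}.
$$
For the left inequality, write the polygon of Theorem~\ref{th:lower} as in Lemma~\ref{lem:dC}, and take for $\psi$ a small positive multiple of $\sum_j|c_j|\ln|c_j|$. For this kernel $(D_\psi,D_\psi)\in\Phi_+(\bar C)$, so all hypotheses of \cite[Theorem~3.1]{Sousa} hold.
\end{remark}

Distances of Euclidean type do not suffer from this slowdown. By Lemma~\ref{lem:dC}, one of them is available on the polygon above. The proof of the next proposition is the usual one for projected gradient steps.

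\begin{proposition}\label{prop:euclid}
Assume {\rm(A)}, let $d$ be of Euclidean type, and let $\lambda_k\geq\lambda_->0$. Then every accumulation point of Algorithm~1 is critical. If, in addition, the problem is $L$-smooth, $f(x^0)-\min_{\bar C}f\leq\Delta$ and $\lambda_k=1/L$, then $T\leq32K+1$.
\end{proposition}
\begin{proof}
Let $\delta^k=x^{k+1}-x^k$. From \eqref{eq:H2} and \eqref{eq:opt},
\begin{equation}\label{eq:euclid}
\langle\lambda_kp^k-\delta^k,z-x^{k+1}\rangle\leq\tfrac12\|\delta^k\|^2,\qquad z\in\bar C.
\end{equation}
We know that $\delta^k\to0$, and that $P$ is bounded and has closed graph on $\bar C$. Dividing by $\lambda_k$ and passing to a subsequence proves the first assertion.

For the second, use Lemma~\ref{lem:normal} at $x^{k+1}$ with $q=p^k-L\delta^k$ and $\eta=\frac L2\|\delta^k\|^2$. Here $\|\nabla f(x^{k+1})+q\|+2\sqrt{L\eta}\leq4L\|\delta^k\|$. Hence $\|\delta^k\|>\eps/(4L)$ whenever $k+1<T$. For such $k$, \eqref{eq:concave} and \eqref{eq:euclid} with $z=x^k$ give
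$$
f^k-f^{k+1}\geq\langle p^k,\delta^k\rangle\geq\frac L2\|\delta^k\|^2>\frac{\eps^2}{32L}.
$$
This can happen at most $32K$ times.
\end{proof}

In view of Theorem~\ref{th:crit} and Proposition~\ref{prop:euclid}, one might expect criticality for every pair in $\Phi_+(\bar C)$. To disprove this, we combine the two kinds of distance. Let $B$ be the open unit ball of $\R^3$ and $C=B\times(0,1)^2$. Write points of $\R^5$ as $x=(u,s)$, with $s=(s_1,s_2)$. Let $\psi(s)=\sum_{i=1}^2\big(s_i\ln s_i+(1-s_i)\ln(1-s_i)\big)$ and
\begin{equation}\label{eq:mixed}
d(x',x)=d_B(u',u)+D_\psi(s',s),\qquad H(x',x)=\tfrac12\|u'-u\|^2+D_\psi(s',s).
\end{equation}
The defining properties of $\Phi_+$ pass to products, so $(d,H)\in\Phi_+(\bar C)$.

\begin{theorem}\label{th:counter}
Let $C$ and $d$ be as in \eqref{eq:mixed}, let $g(x)=(\|x\|-2)_+^3$ and $\lambda_k=1$, and fix an integer $\ell\geq2$. There are $h\in C^\infty(\R^5)$ and $x^0\in C$ such that:
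\begin{description}
\item[\rm(i)] $h-\frac12\|\cdot\|^2$ has compact support and a $C^\ell$ norm as small as desired, so that {\rm(A)} holds;
\item[\rm(ii)] the accumulation points of Algorithm~1 form a circle, and none of them is critical.
\end{description}
\end{theorem}
\begin{proof}
We prescribe a curve that is almost an orbit for a polynomial $h_0$, and then correct $h_0$. For a small $\beta>0$, let
$$
a_1(u)=\tfrac14+u_1-u_1^2,\qquad a_2(u)=\tfrac14-u_1-u_1^2,\qquad
h_0(x)=\tfrac12\|x\|^2+\beta\sum_{i=1}^2s_ia_i(u).
$$
On the equator of $B$, both $a_i$ have negative mean, but at every point one of them is positive.

\emph{The curve.} For $t\geq4$, put $\zeta=1/\ln t$, $\theta=10\ln t$, $q=\exp(-2^t)$ and $r=1-2q$. Note that $\zeta<3/4<r<1$. Define $X(t)=(u(t),s(t))\in C$ by
$$
u(t)=\big(\sqrt{r^2-\zeta^2}\cos\theta,\ \sqrt{r^2-\zeta^2}\sin\theta,\ \zeta\big),\qquad
\ln\frac{s_i(t)}{1-s_i(t)}=\beta\int_4^ta_i(u(v))\,dv.
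$$
As $t\to\infty$, we have $a_i(u(t))=-\frac14\pm\cos\theta-\frac12\cos2\theta+o(1)$. Direct integration gives $|\int_4^t\cos(\omega\ln v)\,dv|\leq t/\omega+O(1)$ for $\omega>0$. Therefore
$$
\int_4^ta_i(u(v))\,dv\leq\Big(-\frac14+\frac1{10}+\frac1{40}+o(1)\Big)t=\Big(-\frac18+o(1)\Big)t,
$$
and $s_i(t)$ decays exponentially.

For $m\geq1$, the $m$-th derivatives of $\zeta$, $\theta$ and $q$ are $O(t^{-m})$. By the chain rule, the $m$-th derivatives of $u(t)$ and $a_i(u(t))$ are $O(t^{-m})$ for all $m\geq0$. Since $s_i'=\beta s_i(1-s_i)a_i(u)$, every derivative of $s_i$ decays exponentially. Thus
\begin{equation}\label{eq:X}
X^{(m)}(t)=O(t^{-m}),\qquad m\geq0.
\end{equation}

\emph{The defect.} Let $E(t)=\nabla_1d(X(t+1),X(t))-\nabla h_0(X(t))$. With $q=q(t)$, we have $\|u(t)\|=1-2q$ and $\|u(t+1)\|=1-2q^2$. The coefficient of $\nabla c_1$ in \eqref{eq:graddC} is then $(2q-2q^2)^2/(4q^2)=(1-q)^2$. So the components of $E$ are
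\begin{align*}
E_u(t)&=2\big(u(t+1)-u(t)\big)+\Big(\frac{(1-q)^2}{1-2q^2}-1\Big)u(t+1)-\beta\sum_{i=1}^2s_i(t)\nabla a_i(u(t)),\\
E_{s_i}(t)&=\beta\int_0^1\big(a_i(u(t+v))-a_i(u(t))\big)\,dv-s_i(t).
\end{align*}
In each line, the first term involves increments over intervals of length at most one, and so gains a factor $1/t$. The remaining terms decay faster than any power of $t$, together with their derivatives. Consequently,
\begin{equation}\label{eq:E}
E^{(m)}(t)=O(t^{-m-1}),\qquad m\geq0.
\end{equation}

\emph{The correction.} The curve is a graph over its third coordinate. For $0<\zeta<1/2$, let $\tilde X(\zeta)=X(e^{1/\zeta})$ and $\tilde E(\zeta)=E(e^{1/\zeta})$. Since $d/d\zeta=-\zeta^{-2}t\,d/dt$, estimates \eqref{eq:X} and \eqref{eq:E} give
$$
\tilde X^{(m)}(\zeta)=O(\zeta^{-2m}),\qquad\tilde E^{(m)}(\zeta)=O(\zeta^{-2m}e^{-1/\zeta})\qquad\text{as }\zeta\downarrow0.
$$
Set $\varphi(x)=0$ for $x_3\leq0$, and
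$$
\varphi(x)=\langle\tilde E(x_3),x\rangle-\int_0^{x_3}\langle\tilde E'(\zeta),\tilde X(\zeta)\rangle\,d\zeta\qquad\text{for }0<x_3<1/2.
$$
By the last estimates, $\varphi$ is $C^\infty$ on $\{x_3<1/2\}$. On bounded sets, each of its derivatives tends to zero faster than any power of $x_3$ as $x_3\to0$. For $x_3>0$,
$$
\nabla\varphi(x)=\tilde E(x_3)+\langle\tilde E'(x_3),x-\tilde X(x_3)\rangle e_3,
$$
where $e_3$ is the third coordinate vector. Hence $\nabla\varphi(X(t))=E(t)$ for $t>e^2$.

Choose $\chi_1\in C_c^\infty(\R^5)$ equal to $1$ near $\bar C$, and $\chi_2\in C^\infty(\R)$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $0<\delta<1/4$, define
$$
h(x)=\tfrac12\|x\|^2+\beta\chi_1(x)\sum_{i=1}^2s_ia_i(u)+\chi_1(x)\chi_2(x_3/\delta)\varphi(x),
$$
where the last term is zero for $x_3\geq2\delta$. The second term is small in $C^\ell$ when $\beta$ is small. For fixed $\beta$, the third term tends to zero in $C^\ell$ as $\delta\to0$. Indeed, it is supported in $0\leq x_3\leq2\delta$, and the derivatives of the cutoffs up to order $\ell$ are $O(\delta^{-\ell})$. Choosing first $\beta$ and then $\delta$ proves (i).

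\emph{The orbit.} Fix $t_0>e^{1/\delta}$. For $t\geq t_0$,
$$
\nabla h(X(t))=\nabla h_0(X(t))+E(t)=\nabla_1d(X(t+1),X(t)).
$$
By \eqref{eq:opt} and the strict convexity of $d(\cdot,x)$, Algorithm~1 started at $x^0=X(t_0)$ generates $x^k=X(t_0+k)$. The angles $\theta(t_0+k)$ tend to infinity with vanishing increments. So the accumulation points are exactly the points $x^*=(\cos\vartheta,\sin\vartheta,0,0,0)$, $\vartheta\in\R$. At such a point $\varphi$ and $\nabla\varphi$ vanish, and
$$
\max_{i=1,2}\frac{\partial h}{\partial s_i}(x^*)=\beta\Big(\frac14+|\cos\vartheta|-\cos^2\vartheta\Big)\geq\frac\beta4.
$$
Increasing the corresponding $s_i$ is feasible and decreases $f=-h$ at rate at least $\beta/4$. This proves (ii).
\end{proof}

\begin{remark}
By Remark~\ref{rem:g}, Theorem~\ref{th:counter} contradicts \cite[Theorem~3.1]{Sousa} for both algorithms of that paper. The proof given there obtains $\limsup_k\langle-p^k,z-x^k\rangle\geq0$ over the whole sequence, and then uses it along a prescribed subsequence. For Bregman distances, \eqref{eq:conc} supplies the missing link. The convergence result \cite[Theorem~3.2]{Sousa} further requires the strong convexity modulus of $g$ to exceed the Lipschitz constant of $\nabla h$. This is incompatible with {\rm(A)}, because the former is at most $\kappa$ and the latter is at least $\rho$. Theorem~\ref{th:crit} provides a substitute for Bregman distances on polytopes.
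\end{remark}

\section{Conclusions}\label{sec:conc}

Under the hypotheses of \cite{Sousa}, the interior subgradient method has only critical accumulation points for Legendre Bregman distances and for distances of Euclidean type, but not for every admissible distance. On smooth concave problems, a distance of Euclidean type with step $1/L$ needs $O(L\Delta/\eps^2)$ iterations. With a bounded Legendre kernel and a constant step $\lambda$, the worst case is $\exp(L\Delta/\eps^2)$, up to a factor polynomial in $L\Delta/\eps^2$ and $\Omega/(\lambda\Delta)$. No choice of kernel removes the exponential, whereas doubling the step at each iteration does.

Two questions remain. The polygon of Theorem~\ref{th:lower} has diameter of order $\Delta/\eps$, and we have not determined the exact exponent when the diameter is also prescribed. Remark~\ref{rem:disc} shows that exponential slowness persists in that case. We also do not know the least dimension in which an example like that of Theorem~\ref{th:counter} exists under (A).

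\begin{thebibliography}{99}

\bibitem{AMA} P.-A. Absil, R. Mahony and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, \emph{SIAM J. Optim.} 16 (2005), 531--547.

\bibitem{APPS} I. Anagnostides, I. Panageas, N. Patris and T. Sandholm, (Doubly) exponential lower bounds for follow the regularized leader in potential games, preprint, 2026.

\bibitem{AT} A. Auslender and M. Teboulle, Interior gradient and proximal methods for convex and conic optimization, \emph{SIAM J. Optim.} 16 (2006), 697--725.

\bibitem{ATB} A. Auslender, M. Teboulle and S. Ben-Tiba, Interior proximal and multiplier methods based on second order homogeneous kernels, \emph{Math. Oper. Res.} 24 (1999), 645--668.

\bibitem{CFS} H. Chen, J. Fan and A. M.-C. So, A unified framework for iterate convergence of Bregman proximal methods, arXiv:2608.05536, 2026.

\bibitem{CLS} H. Chen, J. Li and A. M.-C. So, Spurious stationarity and hardness results for Bregman proximal-type algorithms, arXiv:2404.08073, version of May 2026.

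\bibitem{CS} H. Chen and A. M.-C. So, On the iterate convergence of Bregman projected gradient method, arXiv:2608.05035, 2026.

\bibitem{DT} K. Ding and K.-C. Toh, Non-KKT accumulation in entropic mirror descent, preprint, 2026.

\bibitem{GM} E. Gofer and Y. Mansour, Lower bounds on individual sequence regret, \emph{Mach. Learn.} 103 (2016), 1--26.

\bibitem{LWCC} G. Li, Y. Wei, Y. Chi and Y. Chen, Softmax policy gradient methods can take exponential time to converge, \emph{Math. Program.} 201 (2023), 707--802.

\bibitem{Nesterov} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization}, Kluwer, 2004.

\bibitem{PPSC} I. Panageas, N. Patris, S. Skoulakis and V. Cevher, Exponential lower bounds for fictitious play in potential games, \emph{Advances in Neural Information Processing Systems} 36, 2023.

\bibitem{Pauwels} E. Pauwels, On the nature of Bregman functions, arXiv:2302.02689, 2023.

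\bibitem{Sousa} V. L. de Sousa J\'unior, An interior subgradient and a proximal linearized method for DC programming, arXiv:2003.04182, 2020.

\end{thebibliography}

\end{document}
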